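\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand*{\floorAlg}{\textup{\texttt{rising-floor}}}
\newcommand*{\indexFind}{\textup{\texttt{index-find}}}
\newcommand*{\pointFind}{\textup{\texttt{point-find}}}
\DeclareMathOperator{\covLP}{covLP}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Simple Approximation Algorithm for Covering\\ Linear Programs with a Weak Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sharma \cite{sharma} showed that an implicit covering LP can be solved within a factor
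$(1+\eps+\eps^2)/\eta$, given an $\eta$-approximate oracle for choosing a column.
We give a self-contained proof of this theorem that takes about a page.
The algorithm is a single loop that uses only the four arithmetic operations,
and its approximation factor comes from a telescoping sum.
It needs no estimate of the optimum, the width or $\eta$, and it does not rescale its output.
The proof also gives stronger bounds: for an LP with $m$ constraints, the factor is
$(1+\eps)/\eta$ and the oracle is called at most $16m\eps^{-2}\ln(8/\eps)$ times.
\end{abstract}

\section{Introduction}

Many approximation algorithms begin by solving a linear program (LP) that has
too many variables to write down. Often this LP has the following form.

\begin{definition}
For $A \in \R_{\ge 0}^{m \times N}$, $b \in \R_{>0}^m$ and $c \in \R_{>0}^N$,
the covering LP $\covLP(A,b,c)$ asks us to minimize $c^Tx$ subject to $Ax \ge b$ and $x \ge 0$.
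\end{definition}

A standard example is the configuration LP of bin-packing, which has a column for every way
of filling a bin. Searching for a good column is then a knapsack problem,
and for some kinds of bins only a crude approximation to that problem is available.
Sharma \cite{sharma} showed that a crude approximation is enough,
and that its factor carries over to the LP almost unchanged.

We give a simpler proof. Our algorithm builds $x$ from zero and keeps a number $\lambda$,
the \emph{floor}, below the coverage $(Ax)_i/b_i$ of every unsatisfied row.
Each purchase of a column is charged to a rise in the floor.
The floor never reaches 1, and this bounds the cost.
The product of the gaps between these rows and the floor grows geometrically,
and this bounds the running time.

\subsection{Formal Statement of Our Results}

\paragraph{Preliminaries:}
We write $[n]$ for $\{1,\ldots,n\}$ and $\lg$ for $\log_2$.
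We assume that the LP is feasible, i.e., that $A$ has no zero row.
We fix an optimal solution $x^*$ and let $r^* := c^Tx^* > 0$.
A solution is $\gamma$-approximate if it is feasible and costs at most $\gamma r^*$.
Throughout, $\eps, \eta \in (0,1]$.
As in \cite{sharma}, arithmetic operations take unit time, $b$ is given explicitly,
and $A$ and $c$ are accessed through oracles.

\begin{definition}[Oracles]
Given $j \in [N]$, the column oracle returns column $j$ of $A$, and the cost oracle returns $c_j$.
Given $y \in \R_{\ge 0}^m$, an $\eta$-weak index-finding oracle \indexFind{}
returns some $k \in [N]$ with
\[ D_k(y) \ge \eta \max_{j \in [N]} D_j(y),
\qquad\text{where } D_j(y) := \frac{1}{c_j}\sum_{i=1}^m y_iA[i,j]. \]
\end{definition}

Our algorithm is called \floorAlg{}. Apart from the oracles, its only inputs are $b$ and $\eps$.

\begin{theorem}
\label{thm:approx}
The output of \floorAlg{} is a $(1+\eps)/\eta$-approximate solution to $\covLP(A,b,c)$.
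\end{theorem}

\begin{theorem}
\label{thm:time}
\floorAlg{} stops after $T \le 16m\eps^{-2}\ln(8/\eps)$ iterations.
Each iteration uses one call to \indexFind{}, one call to the column oracle
and $O(m)$ other operations. The output has at most $T$ non-zero entries.
\end{theorem}

These imply the main result of \cite{sharma} with all of its bounds.

\begin{corollary}[Theorems 1 and 2 of \cite{sharma}]
\label{thm:sharma}
Let $q \ge r^*$ and $\rho \ge q\max_{i,j} A[i,j]/(b_ic_j)$, and put
\begin{align*}
M &:= 3 + 2\lg\left(\frac{1}{\eps}+1\right) + \lg\frac{1}{\eta} + \lg\frac{q}{r^*},
& U &:= m + \ceil{\ln\frac{m}{\eta}}\ceil{\frac{312m\rho(1+\eps)}{\eta\eps^3}\ln\frac{12m}{\eps}}.
\end{align*}
There is an algorithm that finds a $(1+\eps+\eps^2)/\eta$-approximate solution
to $\covLP(A,b,c)$ with at most $U$ non-zero entries,
using at most $MU$ calls to each of the three oracles and $O(MUm)$ other operations.
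\end{corollary}

\subsection{The Fractional Covering Problem}

The proof in \cite{sharma} goes through a feasibility problem of
Plotkin, Shmoys and Tardos \cite{pst}.
Our proof does not need that problem, but the same loop solves it.

Let $P \subseteq \R^N$ be a polytope with $Az \ge 0$ for all $z \in P$.
Given $y \in \R^m_{\ge 0}$, an \emph{$\eta$-weak point-finding oracle} \pointFind{}
returns some $z \in P$ with $y^TAz \ge \eta\max_{z' \in P} y^TAz'$.
The \emph{product oracle} maps $z$ to $Az$.

\begin{theorem}
\label{thm:fcov}
With at most $1 + 16m\eps^{-2}\ln(8/\eps)$ calls to each of these two oracles,
we can either find $x \in P$ with $Ax \ge (\eta/(1+\eps))b$,
or correctly report that no $x \in P$ satisfies $Ax \ge b$.
\end{theorem}

\subsection{Organization of This Paper}

Section~\ref{sec:bp} applies the results to bin-packing.
Section~\ref{sec:prior} discusses earlier proofs and the ideas we take from them.
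Section~\ref{sec:covlp}, which does not depend on those two sections, proves
Theorems~\ref{thm:approx} and~\ref{thm:time} and Corollary~\ref{thm:sharma}.
Section~\ref{sec:fcov} proves Theorem~\ref{thm:fcov},
and Section~\ref{sec:future} lists two remaining questions.

\section{The Bin-Packing Problem}
\label{sec:bp}

Consider $n$ items of $m$ types, with $b_i$ items of type $i$, each of which fits in a bin by itself.
A \emph{configuration} is a packing of some of the items into one bin.
What counts as a packing depends on the variant (classic, geometric, vector, and so on).
Let $A[i,C]$ count the items of type $i$ in configuration $C$.
The \emph{configuration LP} is $\covLP(A,b,\mathbf{1})$.

If an item of type $i$ earns profit $y_i$, then configuration $C$ earns $D_C(y)$.
So any $\eta$-approximation algorithm for the corresponding knapsack problem
can serve as \indexFind{}, and the column can be read off from its answer.
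By Theorems~\ref{thm:approx} and~\ref{thm:time}, at most $16m\eps^{-2}\ln(8/\eps)$
knapsack calls give a $(1+\eps)/\eta$-approximate solution to the configuration LP.
The bound in \cite{sharma} is $\widetilde{O}(mn/(\eta\eps^3))$ calls,
whereas ours depends on neither $n$ nor $\eta$.

\section{Comparison with Prior Work}
\label{sec:prior}

\subsection{The Plotkin-Shmoys-Tardos Approach}

Sharma's algorithm adapts that of \cite{pst} and has three nested loops.
The outer loop is a binary search on the cost.
The middle loop starts from a seed solution and repeatedly doubles the minimum coverage.
The inner loop reduces an exponential potential.
The analysis rests on two relaxed optimality conditions,
one of which is established by citing \cite{pst}.
Our proof has none of these parts.

\subsection{Exponential Weights}

Shorter routes to the factor $(1+O(\eps))/\eta$ predate \cite{sharma},
and we claim no novelty for that factor.
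Young \cite[Lemma~6.4 and Proposition~7.3]{young95} analyses a covering algorithm
with a fixed step size and an approximate oracle.
On the simplex $\{x \ge 0: c^Tx = q\}$, it makes $O(\rho\eta^{-1}\eps^{-2}\log m)$ calls.
The dependence on the width $\rho$ can be removed by varying the step size
and discarding satisfied rows \cite{gk,young01,khandekar,young14}.
In particular, Elbassioni, Mehlhorn and Ramezani \cite[Theorem~3]{emr} show that
Khandekar's algorithm achieves the factor $(1+4\eps)/\eta$ in $m\lceil\eps^{-2}\ln m\rceil$ calls,
for $\eps \le 1/2$. We borrow variable steps and the discarding of rows from these works.
Our Lemma~\ref{thm:oracle} is also standard there.

These are the simplest earlier proofs that we know of.
They weight each row exponentially in its coverage, and bound the cost in four steps:
\begin{enumerate}
\item Limit the step, using either $\rho$ or the largest relevant entry of the chosen column,
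so that the exponential can be approximated by a linear function.
\item Compound the resulting drops in total weight over all iterations.
\item Convert total weight back into minimum coverage, losing a term proportional to $\ln m$.
\item Run long enough to absorb this loss, and then rescale the solution.
\end{enumerate}
Our cost bound needs none of these steps.
The output is feasible because of the loop's exit test,
and its cost telescopes against the floor.
We multiply estimates together only to count iterations,
a task that is immediate in the proofs above.
Even there we have nothing to linearize, since an iteration changes each gap
by an explicit factor.
The resulting count is free of the width, like that of \cite{emr},
and has $\ln(8/\eps)$ in place of $\ln m$.

\subsection{Barrier Methods}

The closest relatives of our algorithm are the logarithmic-potential methods of
Grigoriadis, Khachiyan, Porkolab and Villavicencio \cite{gkpv} and of Jansen \cite{jansen},
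which also handle concave constraints.
Jansen allows an arbitrarily weak oracle and makes $O(m(\ln m + \eps^{-2}\ln\eps^{-1}))$ calls.
Weighting a row by the reciprocal of its distance from a threshold,
and measuring progress by the product of these distances, are ideas from this line of work.
There the threshold is the root of a non-linear equation that is solved anew in each iteration,
and the algorithms use an initial solution and scaling phases.

We make the threshold an ordinary variable that starts below zero and moves up
as the solution grows, like the lower barrier of Batson, Spielman and Srivastava \cite{bss}.
Our contribution is the pair of explicit updates in Algorithm~\ref{algo:floor}
and the short analysis that they allow.

\section{Covering LPs}
\label{sec:covlp}

\subsection{Algorithm \texorpdfstring{\floorAlg}{rising-floor}}

The algorithm maintains a vector $x$ and a floor $\lambda$.
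Call row $i$ \emph{open} if $(Ax)_i < b_i$, and define its \emph{gap} as
\[ s_i := (Ax)_i - \lambda b_i. \]

\begin{algorithm}[H]
\caption{$\floorAlg(b, \eps)$}
\label{algo:floor}
\begin{algorithmic}[1]
\State Let $\alpha := \eps/3$ and $\beta := \eps/(3+2\eps)$. Set $x = 0$ and $\lambda = -\beta$.
\While{some row is open}
    \State Set $y_i = 1/s_i$ for each open row $i$, and $y_i = 0$ for the other rows.
    \State Let $k = \indexFind(y)$, and let $a$ be column $k$ of $A$.\label{line:oracle}
    \State $x_k = x_k + \alpha/(y^Ta)$\label{line:buy}
    \State $\lambda = \lambda + \beta/(y^Tb)$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{thm:oracle}
If $y \ge 0$, $k = \indexFind(y)$ and $a$ is column $k$ of $A$, then
$y^Ta/c_k \ge \eta\, y^Tb/r^*$.
\end{lemma}
\begin{proof}
We have $y^Tb \le y^TAx^* = \sum_j c_jx^*_jD_j(y) \le r^*D_k(y)/\eta$, and $D_k(y) = y^Ta/c_k$.
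\end{proof}

\begin{lemma}
\label{thm:invariant}
Initially and after each iteration, $\lambda < 1$ and every open row has a positive gap.
Each iteration is well defined, and multiplies the gap of each row $i$ that is open at its start by
\[ f_i := 1 + \alpha u_i - \beta v_i,
\qquad\text{where } u_i := \frac{y_ia_i}{y^Ta} \text{ and } v_i := \frac{y_ib_i}{y^Tb}. \]
\end{lemma}
\begin{proof}
Initially $\lambda < 0$ and $s_i = \beta b_i > 0$.
Suppose that the open rows have positive gaps when an iteration starts.
Then $y \ge 0$ and $y^Tb > 0$, so $y^Ta > 0$ by Lemma~\ref{thm:oracle}.
Hence both increments are positive, and no row reopens.

Let row $i$ be open at the start. Since $s_iy_i = 1$, its gap changes by
\[ \frac{\alpha a_i}{y^Ta} - \frac{\beta b_i}{y^Tb} = s_i(\alpha u_i - \beta v_i). \]
So the new gap is $f_is_i \ge (1-\beta)s_i > 0$.
In terms of the old $x$ and $\lambda$, the new floor is
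\[ \lambda + \frac{\beta}{y^Tb} < \lambda + \frac{1}{y_ib_i} = \frac{(Ax)_i}{b_i} < 1. \qedhere \]
\end{proof}

\subsection{Approximation Factor}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The output is non-negative and has no open row, so it is feasible.
By Lemma~\ref{thm:oracle}, an iteration increases $c^Tx$ by
\[ \frac{\alpha c_k}{y^Ta} \le \frac{\alpha r^*}{\beta\eta} \cdot \frac{\beta}{y^Tb}, \]
and the last factor is the rise in the floor.
The floor starts at $-\beta$ and stays below 1, so
\[ c^Tx \le \frac{\alpha r^*}{\beta\eta}(1+\beta) = \frac{1+\eps}{\eta}\,r^*. \qedhere \]
\end{proof}

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Suppose that $T$ iterations have been completed.
We multiply together the $mT$ factors $f_i$ of these iterations in two ways.
Note that $f_i = 1$ whenever row $i$ is not open, since then $y_i = 0$.

\emph{By iteration.} The vectors $u$ and $v$ are non-negative and each sums to 1. Therefore,
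\[ \prod_{i=1}^m f_i \ge \prod_{i=1}^m (1+\alpha u_i)\prod_{i=1}^m(1-\beta v_i)
\ge (1+\alpha)(1-\beta) = \left(1 - \frac{\eps^2}{(3+\eps)^2}\right)^{-1} \ge e^{\eps^2/16}. \]
The first two inequalities use only $(1+g)(1+h) = 1+g+h+gh$ and the sign of $gh$.

\emph{By row.} The gap of row $i$ starts at $\beta b_i$.
While the row is open, its gap is below $(1+\beta)b_i$, because $\lambda \ge -\beta$.
One more iteration multiplies the gap by at most $1+\alpha$.
So the product of the factors of row $i$ is at most
\[ \frac{(1+\alpha)(1+\beta)}{\beta} = \frac{(3+\eps)(1+\eps)}{\eps} \le \frac{8}{\eps}. \]

Thus $e^{T\eps^2/16} \le (8/\eps)^m$, which is the claimed bound on $T$.
We store $x$ as a list of $T$ (index, increment) pairs,
and update $Ax$ from $a$ in $O(m)$ time per iteration.
\end{proof}

It remains to compare these bounds with those of \cite{sharma}.

\begin{proof}[Proof of Corollary~\ref{thm:sharma}]
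We have $M \ge 3$ and $U \ge 1$. We also have $\rho \ge 1$, because
$b_1 \le (Ax^*)_1 \le (\rho b_1/q)\,c^Tx^* \le \rho b_1$.

If $m \ge 2$, then $U \ge 312m\eps^{-3}\ln(12m/\eps) \ge T$,
so \floorAlg{} meets every bound.
(If repeated indices in the output are to be merged,
sorting the list takes $O(T\log T) = O(U)$ time.)

If $m = 1$, then $U$ may equal 1, so we use a single column.
Let $k = \indexFind(1)$, and set $x_k = b_1/A[1,k]$ and all other entries to 0.
By Lemma~\ref{thm:oracle}, $A[1,k] > 0$ and this feasible solution costs at most $r^*/\eta$.
\end{proof}

\section{The Fractional Covering Problem}
\label{sec:fcov}

\begin{proof}[Proof of Theorem~\ref{thm:fcov}]
Run Algorithm~\ref{algo:floor} with lines~\ref{line:oracle} and~\ref{line:buy} replaced as follows.
Let $z = \pointFind(y)$ and $a = Az$.
If $y^Ta < \eta\,y^Tb$, stop and report that there is no solution.
Otherwise, add $\theta z$ to $x$, where $\theta := \alpha/(y^Ta)$.

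Such a report is correct, since any $z' \in P$ with $Az' \ge b$ would give
$y^Ta \ge \eta\,y^TAz' \ge \eta\,y^Tb$.
Lemma~\ref{thm:invariant} and the bound on $T$ use nothing about $a$
except that $a \ge 0$ and $y^Ta > 0$.
So they hold for the completed iterations, and each oracle is called at most $T+1$ times.

Suppose that the loop ends without a report, so that $Ax \ge b$.
Let $w > 0$ be the sum of the coefficients $\theta$.
Each $\theta$ is at most $\alpha/(\beta\eta)$ times the rise in the floor in its iteration,
so $w \le \alpha(1+\beta)/(\beta\eta) = (1+\eps)/\eta$.
We return $x/w$. It is a convex combination of points of $P$,
and $A(x/w) \ge (\eta/(1+\eps))b$.
\end{proof}

\section{Future Work}
\label{sec:future}

The factor $\ln(8/\eps)$ in Theorem~\ref{thm:time} appears because a gap may grow
from order $\eps b_i$ to order $b_i$.
We do not know whether an equally short argument gives $O(m/\eps^2)$ calls.

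Like \cite{sharma}, we have counted arithmetic operations rather than bit operations.
It would be useful to determine how coarsely the weights and increments in \floorAlg{}
can be rounded without affecting its guarantees.

\end{document}
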